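# Tight $L^p$ Convergence Rates for Stochastic Gradient Descent under the Noiseless Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** On noiseless data, fixed step-size stochastic gradient descent is limited by the regularity $\alpha\in(0,1)$ of the features: its root mean square error is of order $n^{-(1+\alpha)/2}$, however smooth the target. We ask whether this limit persists in other norms. For localized kernels and smooth targets, we prove that the expected $L^p$ error of the last iterate is of exact order $n^{-\alpha-(1-\alpha)/p}$ for $1<p\le\infty$. In $L^1$ it equals
$$\frac1n\exp\big(\Theta((\log n)^\delta)\big),\qquad \delta=\frac{\log 2}{\log(2/(1-\alpha))}.$$
Thus the regularity of the features disappears from the polynomial rate of the mean absolute error. It survives in a correction that is larger than every power of $\log n$ and smaller than every power of $n$. The results apply to online interpolation on the torus with Matérn and spline kernels. They fail for independent features with the same covariance spectrum.

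## 1 Introduction

Stochastic gradient descent (SGD) is one of the simplest ways to learn a function from its exact values at random inputs. With one pass and a fixed step-size, it converges without averaging or regularization. Berthier, Bach and Gaillard [1] showed that its rate is set by the smaller of two regularities, that of the target and that of the features. Only the first affects gradient descent on the population risk. The second is the price of sampling.

This analysis measures errors in Hilbert norms. When the authors of [1] apply it to interpolation on the torus, they point out that their rates cannot be rigorously compared with those known for other estimators, which are stated in $L^1$ and $L^\infty$ [6, 7]. The choice of norm matters for a further reason. Their lower bound traces the slowdown to the irregularity of the first iterate, which is a multiple of a single kernel function. On the torus, this function is irregular at one point only. Do irregular features make SGD inaccurate at a typical input, or only on a small set that dominates the squared error?

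**Contributions.** We answer this question by determining the rate of SGD in every $L^p$ norm, for kernels that satisfy a localization condition (Section 2). For smooth targets, the squared error at a typical input is at most $n^{-2+o(1)}$, although its mean is of order $n^{-1-\alpha}$. The mean absolute error is $n^{-1+o(1)}$ for every value of $\alpha$.

We also identify the subpolynomial factor in the mean absolute error, up to constants in its logarithm. Its exponent $\delta$ is the dimension of a Cantor set, for a reason explained in Section 2.2. The lower bound holds for every nonzero target, and all results hold on the whole range of step-sizes of [1]. In Section 3, we apply them to Sobolev interpolation and to the online absolute loss, and we show that localization cannot be dropped.

**Comparison to the existing literature.** Varre, Pillaud-Vivien and Flammarion [2] extended the rates of [1] to the last iterate, for smaller step-sizes. Velikanov, Kuznedelev and Yarotsky [3] computed leading constants under a closure assumption on the second moments. Dereziński and Dong [4] proved the last-iterate risk bound $O(1/n)$ at the full step-size, without regularity assumptions. Kahalé [5] obtained the risk $O(n^{-2}\log^2n)$, and faster rates, by modifying the algorithm with an initial phase of regularization.

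These works concern second moments. For plain SGD, the best $L^1$ bound that they yield is $n^{-(1+\alpha)/2}$, by the Cauchy–Schwarz inequality, and we know of no better one. Our upper bounds for $p\ge2$ are essentially consequences of the Hilbert theory. The new content is the range $p<2$, and above all the two-sided estimate at $p=1$. Batch estimators can be much faster than SGD [6, 7], and we make no minimax claim.

Several of our tools come from elsewhere. The expansion in powers of the sampling noise is classical in stochastic approximation [8]. Splitting such an expansion at a fixed time and taking fractional moments is the method of Derrida, Giacomin, Lacoin and Toninelli for pinning models [9]; see [10, 11] for moments of order between one and two. We average over the splitting time, which is similar in spirit to the average over a deleted sample in [4]. Our lower bound for $p>1$ is a quantitative form of the first-iterate argument of [1].

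## 2 Kernel regression

### 2.1 Setting and main results

Let $U_1,U_2,\dots$ be i.i.d. inputs with law $\mu$ on a space $\mathcal U$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. Let $k$ be a measurable positive-definite kernel with separable reproducing kernel Hilbert space $\mathcal H$. We write $k_u=k(u,\cdot)$ and assume $k(u,u)\le R_0$ for all $u$. Given a target $f_*\in\mathcal H$ and a step-size $0<\gamma\le1/R_0$, SGD is the iteration
$$f_0=0,\qquad f_n=f_{n-1}+\gamma\big(f_*(U_n)-f_{n-1}(U_n)\big)k_{U_n}.$$

The covariance operator on $\mathcal H$ is $\Sigma f=\int f(u)k_u\,\mu(du)$. The mean iteration $P=\mathrm{Id}-\gamma\Sigma$ satisfies $0\preccurlyeq P\preccurlyeq\mathrm{Id}$. Our assumptions concern the symmetric kernels
$$K_n(u,v)=\gamma\langle k_u,P^{n-1}k_v\rangle_{\mathcal H},\qquad n\ge1.$$
The function $K_n(u,\cdot)$ is what remains, on average, of a unit update at $u$ after $n-1$ further steps. For $\alpha\in(0,1)$, set
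$$\tau=1-\alpha,\qquad \rho_p=\alpha+\frac{\tau}{p},\qquad\delta=\frac{\log2}{\log(2/\tau)}\in(0,1).$$
The positive constants $c,C$ may change from line to line. They never depend on $n$ or on points of $\mathcal U$, and any dependence on $p$ is shown by a subscript.

**Theorem 1 (upper bound).** *Let $\beta>1/2$ and $\alpha\in(0,1)$. Suppose that, for all $n\geq 1$ and $u\in\mathcal U$,*

- *(a) (regularity of the optimum) $f_*\in\Sigma^{\beta-1/2}(\mathcal H)$,*
- *(b) (regularity of the features) $K_n(u,u)\le Cn^{-\alpha}$,*
- *(c) (localization) $\|K_n(u,\cdot)\|_1\le C/n$.*

*Set $\beta_p=\beta-\tau(1/2-1/p)_+$. Then for all $n\ge2$:*

1. *for $1<p\le\infty$, $\quad\mathbb E\|f_n-f_*\|_p\le C_p\,n^{-\min(\beta_p,\rho_p)}$;*
2. *if $\beta\ge1$, $\quad\mathbb E\|f_n-f_*\|_1\le n^{-1}\exp\big(C(\log n)^\delta\big)$.*

*For $p\le2$, the first bound also holds for $(\mathbb E\|f_n-f_*\|_p^p)^{1/p}$.*

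Assumption (a) is the source condition of [1] with regularity $2\beta-1$. Assumption (b) follows from their condition $\sup_u\|\Sigma^{-\alpha/2}k_u\|_{\mathcal H}<\infty$. The additional assumption is (c). As $K_n$ is the integral kernel of $P^{n-1}-P^n$, it is the Ritt-type estimate $\|P^{n-1}-P^n\|\le C/n$ on bounded functions. The same estimate holds automatically on $L^2$.

**Theorem 2 (lower bound).** *Suppose that (b) and (c) hold and that, for all $n\geq1$ and $u\in\mathcal U$,*

- *(d) (irregularity of the features) $K_n(u,u)\ge cn^{-\alpha}$.*

*Let $f_*\in\mathcal H$ be any target with $\|f_*\|_1>0$. Then:*

1. *for $1<p\le\infty$ and all large $n$, $\quad\mathbb E\|f_n-f_*\|_p\ge c_p\,n^{-\rho_p}$;*
2. *for all large $n$, $\quad\mathbb E\|f_n-f_*\|_1\ge n^{-1}\exp\big(c(\log n)^\delta\big)$.*

When $\beta\ge1$, we have $\beta_p\ge\rho_p$ for all $p$, so the two theorems match. The exponent $\rho_p$ has a simple meaning. Under (b)–(d), an early update leaves a peak of height $n^{-\alpha}$ on a set of measure $n^{-\tau}$, and $n^{-\rho_p}$ is the $L^p$ norm of this peak. For $p>1$, the interactions between samples only change the constant. For $p=1$, they change the rate.

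**Remark 1 (comparison with gradient descent).** Under (a), gradient descent on the population risk has error $O(n^{-\beta})$ in $L^2$. If $\beta<1$, Theorem 1 with $p$ close to $1$ gives the same bound for SGD in $L^1$, whatever the value of $\alpha$.

**Remark 2 (typical inputs).** Let $\beta\ge1$ and let $U$ be a fresh input. By Markov's inequality, with probability at least $1-\varepsilon$,
$$(f_n(U)-f_*(U))^2\le\varepsilon^{-2}n^{-2}\exp\big(C(\log n)^\delta\big).$$
Under (d), and for a nonzero target, the mean of the left-hand side is of order $n^{-1-\alpha}$. The generalization error therefore exceeds the typical loss by a factor of at least $n^{1-\alpha-o(1)}$.

### 2.2 Moment functions and general results

Second moments of SGD satisfy linear recursions, but moments of order $p<2$ do not. We study instead the response of the algorithm to a single update. Let $Q_if=f-\gamma f(U_i)k_{U_i}$, so that the error $e_n=f_*-f_n$ equals $Q_n\cdots Q_1f_*$. For $0\le i<n$, define
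$$G_{i,n}=\big(Q_{n-1}\cdots Q_{i+1}\,\gamma k_{U_i}\big)(U_n),$$
and set $G_{i,i}=1$. Write $\mathbb E_u$ for the expectation when the auxiliary point $U_0$ equals $u$. The *moment functions* are
$$g_p(n)=\sup_u\mathbb E_u|G_{0,n}|^p,\qquad \underline g(n)=\inf_u\mathbb E_u|G_{0,n}|.$$

**Theorem 3.** *Under (b) and (c),*

1. *$g_p(n)\le C_p\,n^{-p\rho_p}$ for $1<p\le2$ and $n\ge1$,*
2. *$g_1(n)\le n^{-1}\exp(C(\log n)^\delta)$ for $n\ge2$.*

*If (d) also holds, then*

3. *$\underline g(n)\ge n^{-1}\exp(c(\log n)^\delta)$ for all large $n$.*

The upper bounds rest on a closed quadratic inequality for $g_p$ (Property 1 in Appendix A). It turns a sharp estimate for one value of $1-1/p$ into a sharp estimate for nearly $\tau$ times that value, at the cost of squaring the constant.

The lower bound (Appendix B) shows that this squaring really occurs. Informally, consider the first $m$ and the last $m$ inputs of a run of length $n$. A late input falls in the peak left by an early one with probability about $n^{-\tau}$. As long as $m^2\le n^\tau$, few of the $m^2$ pairs are linked in this way, so their contributions cannot cancel. Up to logarithmic factors, $F(n)=n\underline g(n)$ then satisfies
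$$F(n)\gtrsim F(n^{\tau/2})^2.$$
On the scale $\log n$, one problem is replaced by two copies reduced by the ratio $\tau/2$. The Cantor set built by this rule has dimension $\delta$.

## 3 Applications

### 3.1 Interpolation in Sobolev spaces

Let $\mu$ be uniform on the torus $[0,1]^d$. As in [1, Section 3.1], take a translation-invariant kernel of smoothness $s>d/2$,
$$k(u,v)=\sum_{j\in\mathbb Z^d}\lambda(j)e^{2\pi \mathrm i\,j\cdot(u-v)}.$$
Set $\sigma=s+d/2$. We assume that $\lambda$ is an even smooth function on $\mathbb R^d$ with
$$\lambda(\xi)\ge c(1+|\xi|)^{-\sigma},\qquad|\partial^\nu\lambda(\xi)|\le C(1+|\xi|)^{-\sigma-|\nu|}\quad\text{for }|\nu|\le d+1.\tag{1}$$
This adds derivative bounds to the decay condition of [1]. It covers the periodic Matérn kernels, and the periodic spline kernels with a positive constant term.

**Proposition 1.** *Under (1), assumptions (b), (c) and (d) hold with $\alpha=1-d/\sigma$.*

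The proof is in Appendix C. Here $\Sigma^{\beta-1/2}(\mathcal H)$ is the Sobolev space $H^{\sigma\beta}_{\rm per}$, which gives the following result.

**Corollary 1.** *Let $f_*\in H^r_{\rm per}$ be nonzero. As $n\to\infty$:*

1. *if $1<p\le\infty$ and $r\ge s+d(1/p-1/2)_+$, then*
$$\mathbb E\|f_n-f_*\|_p\asymp n^{-\frac{s-d/2+d/p}{s+d/2}};$$
2. *if $r\ge s+d/2$, then*
$$\log\big(n\,\mathbb E\|f_n-f_*\|_1\big)\asymp(\log n)^{\frac{\log2}{\log(1+2s/d)}}.$$

For example, take $d=s=1$ and $r=2$, the parameters of the left plot in [1, Figure 1]. The error is of order $n^{-1/3}$ in $L^\infty$ and $n^{-2/3}$ in $L^2$. In $L^1$ it is $n^{-1}\exp(\Theta((\log n)^{\log2/\log3}))$.

The corollary also affects the choice of the kernel. In $L^2$, the best exponent over $H^r_{\rm per}$ is $r/(r+d/2)$, and it requires $s=r$ [1]. In $L^1$, if $r>d$, every $s\in(d/2,r-d/2]$ gives the exponent $1$, and no kernel satisfying (1) gives a larger one.

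### 3.2 The online absolute loss

Let $z_i=f_*(U_i)-f_{i-1}(U_i)$ be the prediction error at step $i$, so that $\mathbb E|z_i|^p=\mathbb E\|e_{i-1}\|_p^p$. The classical energy inequality, recalled in (2) below, shows that $(z_i)$ is square summable. Since $p\rho_p>1$ for $p>1$, summing our bounds gives more.

**Corollary 2.** *Assume (a)–(d) with $\beta\ge1$ and $\|f_*\|_1>0$. Then $(z_i)$ belongs almost surely to $\ell^p$ for every $p>1$, and*
$$\log\mathbb E\sum_{i=1}^n|z_i|\asymp(\log n)^\delta.$$

As $f_n=\gamma\sum_{i\le n}z_ik_{U_i}$, this also describes the growth of the $\ell^1$ norm of the coefficients of the predictor.

### 3.3 Linear regression with independent features

Keep the eigenvalues $\lambda(j)$ of Section 3.1. Let $\mu$ now be uniform on $\{-1,1\}^{\mathbb Z^d}$, and let $k(u,v)=\sum_j\lambda(j)u_jv_j$. The values $K_n(u,u)$ are the same as on the torus, so (b) and (d) hold.

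Khintchine's inequality gives $\|f\|_1\ge\|f\|_2/\sqrt3$ for all $f\in\mathcal H$. The case $p=2$ of Theorem 2 does not require (c), as we check in Appendix B.1. Hence, for every nonzero target and all large $n$,
$$\mathbb E\|f_n-f_*\|_1\ge cn^{-(1+\alpha)/2}.$$
Thus (c) cannot be removed from Theorem 1. Unlike the $L^2$ exponent, the $L^1$ exponent is not determined by the spectrum and the two regularities.

## 4 Conclusion and research directions

For localized kernels, the slowdown caused by irregular features comes from a vanishing fraction of the inputs. In mean absolute error, it is reduced to the factor $\exp(\Theta((\log n)^\delta))$.

Three questions remain open. Does $\log(n\,\mathbb E\|e_n\|_1)/(\log n)^\delta$ converge, or does it oscillate in $\log\log n$, as the recursion allows? Does the lower bound, proved here in expectation, hold for a typical run? And what is the exact order of the median error, for which we only have an upper bound?

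## A Proof of Theorem 1 and of the upper bounds of Theorem 3

### A.1 Properties of the moment functions

We start with three preliminary facts. Since $\gamma R_0\le1$,
$$\|Q_if\|_{\mathcal H}^2\le\|f\|_{\mathcal H}^2-\gamma f(U_i)^2.\tag{2}$$
Consequently $|e_n|\le\sqrt{R_0}\|f_*\|_{\mathcal H}$ everywhere, and $\sum_{n\ge1}G_{0,n}^2\le\gamma R_0\le1$. In particular $g_p\le1$.

The kernel $K_n$ is positive semi-definite, so (b) gives $|K_n(u,v)|\le Cn^{-\alpha}$. Together with (c), this yields
$$\|K_n(u,\cdot)\|_p\le Cn^{-\rho_p},\qquad1\le p\le\infty.\tag{3}$$

Finally, we recall the inequality of von Bahr and Esseen [12]. If $D_0,\dots,D_m$ are adapted to a filtration $(\mathcal F_i)$ and $\mathbb E[D_i\mid\mathcal F_{i-1}]=0$ for $i\ge1$, then
$$\mathbb E\Big|\sum_iD_i\Big|^p\le2\sum_i\mathbb E|D_i|^p,\qquad1\le p\le2.\tag{4}$$

**Expansion in chains.** Fix $n$ and recall that $z_n=e_{n-1}(U_n)$. For $0<i<n$, let $E_i$ denote integration over $U_i$ alone, and let $\Delta_i=E_i-\mathrm{Id}$. If $f$ does not depend on $U_i$, then
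$$Q_if=Pf+\Delta_i[\gamma f(U_i)k_{U_i}].$$
Expanding $Q_{n-1}\cdots Q_1$ gives
$$z_n=\sum_{l\ge0}\ \sum_{0<i_1<\dots<i_l<i_{l+1}=n}\Delta_{i_1}\cdots\Delta_{i_l}\Big[(P^{i_1-1}f_*)(U_{i_1})\prod_{h=1}^lK_{i_{h+1}-i_h}(U_{i_h},U_{i_{h+1}})\Big].\tag{5}$$
We call $\{i_1,\dots,i_l\}$ a *chain*. The operator $E_i$ deletes the terms whose chain contains $i$ and leaves the others unchanged.

For $f_*=\gamma k_{U_0}$, we have $z_n=G_{0,n}$ and the first factor in (5) is $K_{i_1}(U_0,U_{i_1})$. Shifting the indices gives the expansion of $G_{j,n}$. Therefore, for any target and $0<i<j<n$, the terms of (5) in which $i$ and $j$ are consecutive elements of the chain sum to
$$T_{ij}=\Delta_i\Delta_jW_{ij},\qquad W_{ij}=z_i\,K_{j-i}(U_i,U_j)\,G_{j,n}.\tag{6}$$
The variable $T_{ij}$ does not depend on $U_{i+1},\dots,U_{j-1}$, and $E_iT_{ij}=E_jT_{ij}=0$.

In the next two properties, $p\in[1,2]$ and $\kappa=\alpha(p-1)=p\rho_p-1\in[0,\alpha]$. The constants do not depend on $p$.

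**Property 1.** *Fix $u$ and let $w(i)=\mathbb E_u|G_{0,i}|^p$. For all $n\ge1$,*
$$n\,w(n)\le C\sum_{\substack{i,j\ge0,\ l\ge1\\ i+l+j=n}}w(i)\,l^{-\kappa}\,g_p(j).$$
*Hence the same inequality holds with $g_p$ in place of $w$.*

*Proof.* Take $f_*=\gamma k_u$ and adjoin $0$ and $n$ to every chain. Then (6) extends to $0\le i<j\le n$, with $z_0=G_{n,n}=1$ and $\Delta_0=\Delta_n=\mathrm{Id}$.

Fix $m\in\{0,\dots,n-1\}$. Every chain has exactly one consecutive pair with $i\le m<j$, so
$$G_{0,n}=\sum_{i=0}^m\sum_{j=m+1}^nT_{ij}.$$
Condition on $U_{m+1},\dots,U_n$ and apply (4) to the sum over $i$. Then, for each $i$, condition on $U_1,\dots,U_m$ and apply (4) to the sum over $j$, taken in decreasing order. Each $\Delta_i$ has norm at most $2$ on $L^p$, so
$$w(n)\le4\sum_{i\le m<j}\mathbb E_u|T_{ij}|^p\le64\sum_{i\le m<j}\mathbb E_u|W_{ij}|^p.$$
Integrating the variables from the last to the first and using (3),
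$$\mathbb E_u|W_{ij}|^p\le C\,w(i)\,(j-i)^{-1-\kappa}\,g_p(n-j).$$
It remains to sum over the $n$ values of $m$. The pair $(i,j)$ is counted $j-i$ times. ∎

The second property says that any summable power bound improves to the sharp one.

**Property 2.** *Let $B\ge1$ and $\zeta\in(0,1]$. If $g_p(n)\le Bn^{-1-\zeta}$ for all $n\ge1$, then $g_p(n)\le C(B/\zeta)^2n^{-1-\kappa}$ for all $n\ge1$.*

*Proof.* Let $H=3B/\zeta$, so that $\sum_{n\ge0}g_p(n)\le H$ and $g_p(n)\le H/n$. In Property 1, the terms with $l\ge n/3$ contribute at most $CH^2n^{-\kappa}$. In the other terms, $i$ or $j$ belongs to $[n/3,n)$. Since $\sum_{l\le n}l^{-\kappa}\le n^{1-\kappa}/\tau$, there is a constant $C_1$ such that
$$g_p(n)\le C_1H^2n^{-1-\kappa}+C_1Hn^{-\kappa}\max_{n/3\le i<n}g_p(i),$$
where an empty maximum is zero.

We prove $g_p(n)\le18C_1H^2n^{-1-\kappa}$ by induction. If $n^\kappa\le18C_1H$, it follows from $g_p(n)\le H/n$. Otherwise $C_1Hn^{-\kappa}\le1/18$. As $3^{1+\kappa}\le9$, the induction hypothesis then bounds the second term by $9C_1H^2n^{-1-\kappa}$. ∎

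### A.2 Proof of conclusions 1 and 2 of Theorem 3

**The case $p=2$.** By (2), $\sum_{i\ge0}w(i)\le2$ for every $u$. Suppose that $g_2(j)\le C(j+1)^{-y}$ for some $y\in[0,1)$ and all $j$. Summing over $l$ and $j$ in Property 1 gives
$$n\,w(n)\le C\sum_{i<n}w(i)(n-i)^{1-\alpha-y}.\tag{7}$$
If $y\le1-\alpha$, the right-hand side is at most $Cn^{1-\alpha-y}$, so $g_2(n)\le Cn^{-(y+\alpha)}$. Starting from $y=0$ and ending with $y=1-\alpha$, finitely many steps give $g_2(n)\le C/n$.

Now apply (7) with $y=1-\alpha/2$. Use $\sum_iw(i)\le2$ for $i\le n/2$, and $w(i)\le C/n$ for $i>n/2$. We obtain $g_2(n)\le Cn^{-1-\alpha/2}$. Property 2 then gives $g_2(n)\le Cn^{-1-\alpha}$.

**Lowering $p$.** For $q\in(0,1/2]$ and $p=1/(1-q)$, we have $\rho_p=1-\tau q$. Define
$$M(q)=\max\Big(1,\ \sup_{n\ge1}n^{1-\tau q}g_p(n)^{1/p}\Big).$$
We have just shown that $M(1/2)<\infty$. Let $\tau q<q'\le q$ and $p'=1/(1-q')\le p$. By Jensen's inequality,
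$$g_{p'}(n)\le M(q)^{p'}n^{-(1-\tau q)p'}\le M(q)^{p'}n^{-1-(q'-\tau q)}.$$
Property 2 thus yields
$$M(q')\le\frac{C\,M(q)^2}{(q'-\tau q)^2}.\tag{8}$$

For $h\ge0$, set $q_h=\tau^h(1+\alpha-\alpha2^{-h})/2$. Then $q_0=1/2$ and $q_h\le\tau^h$. The sequence decreases because $\tau(1+\alpha)<1$, and
$$q_{h+1}-\tau q_h=\alpha\tau^{h+1}2^{-h-2}.$$
By (8), $M$ is finite on every interval $[q_{h+1},q_h]$, hence on $(0,1/2]$. This proves conclusion 1.

Moreover, (8) gives $\log M(q_{h+1})\le2\log M(q_h)+C(h+1)$. Dividing by $2^{h+1}$ and summing, we find $\log M(q_h)\le C2^h$. Since $g_1\le g_p^{1/p}$,
$$n\,g_1(n)\le\exp\big(C2^h+\tau^h\log n\big)\qquad\text{for all }h\ge0.$$
For $n\ge3$, choose $h=\lceil\log\log n/\log(2/\tau)\rceil$. Then $2^h\le2(\log n)^\delta$ and $\tau^h\log n\le(\log n)^\delta$. This proves conclusion 2, the case $n=2$ being trivial. ∎

### A.3 Proof of Theorem 1

**The case $p\le2$.** Grouping the chains in (5) by their first element gives
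$$z_n=(P^{n-1}f_*)(U_n)+\sum_{i=1}^{n-1}\Delta_i\big[(P^{i-1}f_*)(U_i)\,G_{i,n}\big].$$
The terms of the sum are martingale differences as $i$ decreases. By (a),
$$\|P^{i-1}f_*\|_p\le\|P^{i-1}f_*\|_2=\|\Sigma^{1/2}P^{i-1}f_*\|_{\mathcal H}\le Ci^{-\beta}.$$
Hence (4) gives
$$\mathbb E\|e_{n-1}\|_p^p\le C\sum_{i=1}^ni^{-p\beta}g_p(n-i).$$
We insert the bounds of Theorem 3 and split the sum at $n/2$. For $p>1$, we have $p\rho_p>1$, so the sum is at most $C_pn^{-p\min(\beta,\rho_p)}$. For $p=1$ and $\beta\ge1$, it is at most $Cn^{-1}(\log n)\exp(C(\log n)^\delta)$, and the logarithm is absorbed in the exponential.

**The case $p>2$.** Let $b=\min(\beta,\rho_2)>1/2$. The terms of the decomposition
$$e_n=P^nf_*+\sum_{i=1}^nP^{n-i}(Q_i-P)e_{i-1}$$
are orthogonal in $L^2(\mathbb P;\mathcal H)$. Also $\gamma\|P^mk_u\|_{\mathcal H}^2=K_{2m+1}(u,u)$. By (a), (b) and the case $p=2$,
$$\mathbb E\|e_n\|_{\mathcal H}^2\le Cn^{1-2\beta}+C\sum_{i=1}^ni^{-2b}(n-i+1)^{-\alpha}\le Cn^{1-2b},$$
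where we used $0<2b-1\le\alpha$.

For $f\in\mathcal H$ and $m\ge1$, telescoping and (3) give
$$|f(u)|=\Big|\langle f,P^mk_u\rangle_{\mathcal H}+\sum_{l=1}^m\int K_l(u,v)f(v)\,\mu(dv)\Big|\le Cm^{-\alpha/2}\|f\|_{\mathcal H}+Cm^{\tau/2}\|f\|_2.$$
Take $m=\lceil R_0\|f\|_{\mathcal H}^2/\|f\|_2^2\rceil$, or let $m\to\infty$ if $\|f\|_2=0$. This gives $\|f\|_\infty\le C\|f\|_2^{1-\tau}\|f\|_{\mathcal H}^\tau$. It follows that
$$\|f\|_p\le C\|f\|_2^{1-\vartheta}\|f\|_{\mathcal H}^\vartheta,\qquad\vartheta=\tau(1-2/p).$$
By Hölder's inequality, $\mathbb E\|e_n\|_p\le Cn^{-b+\vartheta/2}$. Finally, $b-\vartheta/2=\min(\beta_p,\rho_p)$. ∎

## B Proof of Theorem 2 and of the lower bound of Theorem 3

### B.1 Peaks, and the case $p>1$

**Lemma 1.** *There is $\eta>0$ such that the sets $B_l(u)=\{v:|K_l(u,v)|\ge\eta l^{-\alpha}\}$ satisfy, for all $l\geq1$ and $u$,*
$$\mu(B_l(u))\le Cl^{-\tau},\qquad\int_{B_l(u)}|K_l(u,v)|\,\mu(dv)\ge\frac cl.$$
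*In particular, $\|K_l(u,\cdot)\|_p\ge cl^{-\rho_p}$ for $1\le p\le\infty$.*

Note that $v\in B_l(u)$ if and only if $u\in B_l(v)$.

*Proof.* The sequence
$$d_m=K_m(u,u)-K_{m+1}(u,u)=\gamma^2\langle k_u,\Sigma P^{m-1}k_u\rangle_{\mathcal H}$$
is nonnegative and nonincreasing. By (b) and (d), for a large fixed integer $\Lambda$,
$$\Lambda m\,d_m\ge K_m(u,u)-K_{\Lambda m}(u,u)\ge cm^{-\alpha}.$$
Therefore
$$\|K_l(u,\cdot)\|_2^2=d_{2l-1}\ge cl^{-1-\alpha}.\tag{9}$$
By (c), the complement of $B_l(u)$ contributes at most $C\eta l^{-1-\alpha}$ to this squared norm. For small $\eta$, the set $B_l(u)$ thus contributes at least $cl^{-1-\alpha}$. Since $|K_l|\le Cl^{-\alpha}$, the lower bound on the integral follows. The bound on $\mu(B_l(u))$ follows from (c) and Markov's inequality, and the last claim from Hölder's inequality. ∎

To prove conclusion 1 of Theorem 2, write
$$\mathbb E[e_n\mid U_1]-\mathbb E[e_n]=\gamma\Sigma P^{n-1}f_*-f_*(U_1)K_n(U_1,\cdot).$$
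The first term on the right equals $\int f_*(u)K_n(u,\cdot)\mu(du)$, so by (c) it is uniformly bounded by $C/n$. Jensen's inequality and Lemma 1 give
$$2\,\mathbb E\|e_n\|_p\ge c\|f_*\|_1n^{-\rho_p}-C/n.$$
This suffices, because $\rho_p<1$ for $p>1$.

For $p=2$, one can use (9) and the spectral bound $\|\gamma\Sigma P^{n-1}f_*\|_2\le\|f_*\|_2/n$ instead. Neither requires (c), as claimed in Section 3.3.

### B.2 Two recursive lower bounds

Define
$$a_n=\mathbb E|z_n|=\mathbb E\|e_{n-1}\|_1,\qquad A(x)=\sum_{1\le l\le x}\underline g(l).$$
Since $\mathbb E_u[G_{0,l}\mid U_l]=K_l(u,U_l)$, Lemma 1 gives
$$\underline g(l)\ge c/l.\tag{10}$$

Fix $R$ such that the given target and all the functions $\gamma k_u$ satisfy $\|f\|_{\mathcal H}\le R$ and $\|f\|_1\ge1/R$. This is possible by Lemma 1 with $l=1$. The next two properties hold for all targets in this class, with the same constants and the same threshold on $n$. By (2), the errors $e_i$ of these targets are uniformly bounded.

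**Property 3.** *For all large $n$,*
$$n\,a_n\ge c\sum_{i\le n^{\tau/4}}a_i.$$
*In particular, $a_n\ge c/n$.*

*Proof.* Let $m=\lfloor n^{\tau/4}\rfloor$. For $i\le m$, define
$$V_i=z_iK_{n-i}(U_i,U_n),\qquad\Omega_i=\{U_n\in B_{n-i}(U_i)\}.$$
Grouping the nonempty chains contained in $\{1,\dots,m\}$ by their last element gives
$$S:=\mathbb E[z_n\mid U_1,\dots,U_m,U_n]-\mathbb E[z_n\mid U_n]=\sum_{i\le m}(E_iV_i-V_i).$$
Thus $\mathbb E|S|\le2a_n$. We have $|V_i|\le Cn^{-\alpha}$ and $|E_iV_i|\le C/n$, so $|S|\le Cmn^{-\alpha}$.

Given $U_n$, the inputs $U_1,\dots,U_m$ are independent. Hence (c) and Lemma 1 give, for $i\ne i'$,
$$\mathbb P(\Omega_i)\le Cn^{-\tau},\qquad\mathbb P(\Omega_i\cap\Omega_{i'})\le Cn^{-2\tau},\qquad\mathbb E[|V_{i'}|\mathbf 1_{\Omega_i}]\le Cn^{-1-\tau}.$$
Integrating first over $U_n$, we also get $\mathbb E[|V_i|\mathbf 1_{\Omega_i}]\ge ca_i/n$. By the triangle inequality,
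$$\mathbb E[|S|\mathbf 1_{\Omega_i}]\ge ca_i/n-Cmn^{-1-\tau}.$$
Now use the pointwise bound $1\ge\sum_i\mathbf 1_{\Omega_i}-\sum_{i\ne i'}\mathbf 1_{\Omega_i\cap\Omega_{i'}}$. Since $\alpha+2\tau=1+\tau$, we obtain
$$2a_n\ge\frac cn\sum_{i\le m}a_i-Cm^3n^{-1-\tau}.$$
The last term is $O(n^{-1-\tau/4})$. It is absorbed by the first, because $a_1\ge1/R$. ∎

**Property 4.** *For all large $n$,*
$$n\,a_n\ge\frac{c}{(\log n)^4}\,A(n^{\tau/2})\sum_{i\le n^{\tau/2}}a_i.$$

*Proof.* Let $m=\lfloor n^{\tau/2}\rfloor$, $I=\{1,\dots,m\}$ and $J=\{n-m,\dots,n-1\}$. All pairs $(i,j)$ below belong to $I\times J$, so $n/2\le j-i\le n$. With the notation (6), define
$$\Omega_{ij}=\{U_j\in B_{j-i}(U_i)\},\qquad N=\sum_{i,j}\mathbf 1_{\Omega_{ij}},\qquad T^*=\max_{i,j}|T_{ij}|.$$
By Lemma 1, both $E_i\mathbf 1_{\Omega_{ij}}$ and $E_j\mathbf 1_{\Omega_{ij}}$ are at most $\omega:=Cn^{-\tau}$. For large $n$, we have $\omega\le1$ and $m^2\omega\le C$.

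Let $\ell=\lceil\log n\rceil$ and $p=\ell/(\ell-1)$. Hölder's inequality gives
$$\sum_{i,j}\mathbb E[|T_{ij}|\mathbf 1_{\Omega_{ij}}]\le\mathbb E[NT^*]\le\|N\|_{L^\ell(\mathbb P)}\|T^*\|_{L^p(\mathbb P)}.\tag{11}$$
We estimate the left-hand side and the two norms in turn.

*The left-hand side.* Integrating from the last variable to the first and using Lemma 1,
$$\mathbb E[|W_{ij}|\mathbf 1_{\Omega_{ij}}]\ge\frac cn\,a_i\,\underline g(n-j).$$
We have $T_{ij}-W_{ij}=-E_iW_{ij}-E_jW_{ij}+E_iE_jW_{ij}$. Each of these three terms is free of at least one of the variables $U_i,U_j$. Integrating the indicator over that variable gives
$$\mathbb E[|T_{ij}-W_{ij}|\mathbf 1_{\Omega_{ij}}]\le3\omega\,\mathbb E|W_{ij}|\le Cn^{-1-\tau}a_i,$$
where we used (c) and $|G_{j,n}|\le1$. By (10), $\underline g(n-j)\ge cn^{-\tau/2}$, so this error is negligible. The left-hand side of (11) is therefore at least $cn^{-1}A(m)\sum_{i\le m}a_i$.

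*The number of linked pairs.* Expand $N^\ell$ as a sum over $\ell$-tuples of pairs. Each tuple defines a graph on $v\le2\ell$ vertices of $I\cup J$, none of them isolated. This graph has a spanning forest with at least $v/2$ edges. Integrating over the leaves one at a time shows that the corresponding events occur together with probability at most $\omega^{v/2}$. There are at most $\binom{2m}{v}v^{2\ell}$ tuples with $v$ vertices. Hence
$$\mathbb E N^\ell\le(2\ell)^{2\ell}\sum_{v\ge0}\frac{(2m\sqrt\omega)^v}{v!}\le C(2\ell)^{2\ell},$$
and $\|N\|_{L^\ell(\mathbb P)}\le C\ell^2$.

*The maximum.* We follow the proof of Cairoli's inequality [13]. Let $S_{ij}$ be the sum of the $T_{i'j'}$ over $(i',j')\in I\times J$ with $i'\le i$ and $j'\ge j$. Each $T_{ij}$ is a signed sum of at most four such partial sums.

For every $j$, the sequence $(S_{ij})_i$ is a martingale for the filtration generated by $(U_1,\dots,U_i,U_J,U_n)$. Thus $\max_j|S_{ij}|$ is a submartingale in $i$. Likewise, $(S_{mj})_j$ is a martingale as $j$ decreases. Doob's $L^p$ inequality has constant $p/(p-1)=\ell$. Applying it twice,
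$$\|T^*\|_{L^p(\mathbb P)}\le4\ell^2\|S_{m,n-m}\|_{L^p(\mathbb P)}.$$

The full sum $S_{m,n-m}$ collects the chains that are contained in $I\cup J$ and meet both $I$ and $J$. Therefore
$$S_{m,n-m}=\mathbb E[z_n\mid U_I,U_J,U_n]-\mathbb E[z_n\mid U_I,U_n]-\mathbb E[z_n\mid U_J,U_n]+\mathbb E[z_n\mid U_n],$$
and its norm is at most $4\|z_n\|_{L^p(\mathbb P)}$. Since $|z_n|\le C$, and $a_n\ge c/n$ by Property 3,
$$\|z_n\|_{L^p(\mathbb P)}\le a_n(C/a_n)^{1/\ell}\le Ca_n.$$

Substituting the three estimates in (11) gives $n^{-1}A(m)\sum_{i\le m}a_i\le C\ell^4a_n$. ∎

### B.3 Solving the recursions

Apply Properties 3 and 4 to $f_*=\gamma k_u$, for which $a_i=\mathbb E_u|G_{0,i}|\ge\underline g(i)$. Taking the infimum over $u$ gives, for all large $n$,
$$n\,\underline g(n)\ge cA(n^{\tau/4}),\qquad n\,\underline g(n)\ge\frac{c\,A(n^{\tau/2})^2}{(\log n)^4}.\tag{12}$$

The first inequality serves to overcome the logarithmic loss in the second. Summing it over $\sqrt x\le n\le x$ gives $A(x)\ge c(\log x)A(x^{\tau/8})$ for large $x$. After five iterations,
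$$A(x)\ge c(\log x)^5.\tag{13}$$

Summing the second inequality over $x/2\le n\le x$ gives a constant $c_1>0$ such that, for large $x$,
$$A(x)\ge c_1(\log x)^{-4}A\big((x/2)^{\tau/2}\big)^2.$$
For a large $x_0$, define
$$x_{h+1}=2x_h^{2/\tau},\qquad F_h=c_1\Big(\frac\tau3\Big)^8\frac{A(x_h)}{(\log x_h)^4}.$$
Since $\log x_{h+1}\le(3/\tau)\log x_h$, we have $F_{h+1}\ge F_h^2$. By (13), we can choose $x_0$ so that $F_0\ge e$. Then $A(x_h)\ge c\exp(2^h)$ for all $h$.

On the other hand, $\log x_h\le C(2/\tau)^h$ and $(2/\tau)^\delta=2$, so $2^h\ge c(\log x_{h+1})^\delta$. As $A$ is nondecreasing, it follows that
$$A(x)\ge\exp\big(c(\log x)^\delta\big)\qquad\text{for all large }x.$$

Inserting this bound in (12) proves conclusion 3 of Theorem 3. For the given target, we keep only the term $a_1=\|f_*\|_1$ in Property 4. For all large $n$,
$$n\,\mathbb E\|e_{n-1}\|_1\ge\frac{c\,\|f_*\|_1}{(\log n)^4}A(n^{\tau/2})\ge\exp\big(c(\log n)^\delta\big).$$
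This proves conclusion 2 of Theorem 2. ∎

## C Proof of Proposition 1

The kernel $K_n$ is translation-invariant. Its Fourier coefficients are the values at the integer points of
$$\phi_n(\xi)=\gamma\lambda(\xi)(1-\gamma\lambda(\xi))^{n-1}.$$
All the $\lambda(j)$ are positive and $\gamma\sum_j\lambda(j)\le1$, so $\sup_j\gamma\lambda(j)<1$.

For $|j|\ge n^{1/\sigma}$, we have $(1-\gamma\lambda(j))^{n-1}\ge e^{-Cn\lambda(j)}\ge c$. Therefore
$$K_n(u,u)=\sum_j\phi_n(j)\ge c\sum_{|j|\ge n^{1/\sigma}}|j|^{-\sigma}\ge cn^{-(1-d/\sigma)},$$
which is (d).

For (b) and (c), choose a dyadic integer $L_0\geq2$ such that $\gamma\lambda(\xi)\le1/2$ for $|\xi|\ge L_0/2$. Choose a smooth function $\chi$ supported in $\{1/2\le|\xi|\le2\}$ such that $\sum_{L\ge L_0}\chi(\xi/L)=1$ for $|\xi|\ge L_0$, where $L$ runs over the dyadic integers. Let $K_{n,L}$ be the function on the torus with Fourier coefficients $\chi(j/L)\phi_n(j)$. The difference $K_n(\cdot,0)-\sum_LK_{n,L}$ involves a fixed finite set of frequencies, so it decays geometrically in the uniform norm.

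On the support of $\chi$, the function $\xi\mapsto\gamma\lambda(L\xi)$ lies between $cL^{-\sigma}$ and $1/2$. By (1), this function and its derivatives of order at most $d+1$ are bounded by $CL^{-\sigma}$. The chain rule then shows that $\psi(\xi)=\chi(\xi)\phi_n(L\xi)$ satisfies
$$\|\psi\|_{C^{d+1}}\le CL^{-\sigma}(1+nL^{-\sigma})^{d+1}e^{-cnL^{-\sigma}}\le CL^{-\sigma}e^{-c'nL^{-\sigma}}.$$

By integration by parts, the inverse Fourier transform of $\psi$ is bounded by $C\|\psi\|_{C^{d+1}}(1+|x|)^{-d-1}$. By the Poisson summation formula, $K_{n,L}$ is the periodization of $L^d\check\psi(L\,\cdot)$. It also has at most $CL^d$ nonzero Fourier coefficients. These two facts give
$$\|K_{n,L}\|_1\le CL^{-\sigma}e^{-c'nL^{-\sigma}},\qquad\|K_{n,L}\|_\infty\le CL^{d-\sigma}e^{-c'nL^{-\sigma}}.$$

For every fixed $b>0$, the dyadic sum $\sum_LL^{-b}e^{-c'nL^{-\sigma}}$ is $O(n^{-b/\sigma})$. The choice $b=\sigma$ proves (c), and the choice $b=\sigma-d$ proves (b). ∎
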